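\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\addr}{addr}

\title{Lower bounds for ReLU circuits over Boolean inputs\\
without random restrictions or sign-rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many gates does a neural network need in order to compute a given Boolean
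function? In 2017 Mukherjee and Basu proved two lower bounds for networks of
ReLU gates with a linear threshold (LTF) gate at the output. We give short,
self-contained proofs of both, and each proof gives a stronger bound.
\begin{itemize}
\item By treating half of the input as a choice of biases, we show that an
LTF-of-ReLU circuit with arbitrary weights needs
$\epsilon^2n/(64\ln(\epsilon^2n))$ gates to agree with the Andreev function on
a $\frac12+\epsilon$ fraction of the inputs, whenever $n\ge150$ and
$\epsilon^2n\ge\ln n$. This implies their
$\Omega(\epsilon^{2(1-\delta)}n^{1-\delta})$ bound in its whole stated range.
\item By counting the distinct rows of a matrix, we show that a circuit obeying
their weight restriction, with bottom weights at most $W$, needs
$(2^m-1)/(mW)$ gates in its bottom layer to compute the Chattopadhyay--Mande
function on $2m$ bits. The depth and the type of the gates play no role.
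\end{itemize}
The first proof also works at depth $d$, at the cost of a factor $d$.
\end{abstract}

\section{Introduction}

A neural network whose inputs and output are bits is a Boolean circuit, and one
can ask the usual questions of circuit complexity about it. For threshold gates
these questions have a long history, which is reviewed in~\cite{KW}. The gate
most used in practice is the \emph{Rectified Linear Unit (ReLU)},
\[
\x\mapsto\max\{0,\langle\w,\x\rangle+b\},
\]
with weight vector $\w$ and bias $b$. The LTF gate with the same parameters
outputs $\sgn(\langle\w,\x\rangle+b)$, where $\sgn(z)=1$ for $z\ge0$ and
$\sgn(z)=-1$ otherwise. Lower bounds for ReLU circuits on Boolean inputs can be
found in~\cite{MB,Williams,VRPS,KM}.

Our subject is the two main theorems of Mukherjee and Basu~\cite{MB}. The only
proofs of them that we know are the original ones, which also appear in the
thesis~\cite{Thesis}. The first theorem is an average-case bound for the
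Andreev function. Its proof combines the random restriction lemma of Kane and
Williams~\cite{KW}, which rests on the Littlewood--Offord inequality, with a
count of small circuits derived from a theorem of Maass~\cite{Maass}. The
second theorem is an exponential bound for deep circuits with a restricted
bottom layer. Its proof combines an induction over the layers with the
sign-rank bound of Chattopadhyay and Mande~\cite{CM}, which rests on Forster's
theorem, linear programming duality and approximation theory. The proofs below
need none of these ingredients and use no cited result as a black box.

The closest earlier work to our first proof is that of Koiran~\cite{Koiran}.
He regarded part of the input as programming the biases of a fixed circuit, and
obtained worst-case lower bounds from bounds on VC dimension. Lynch, Musco and
Parter~\cite{LMP} adapted this to threshold circuits that solve the indexing
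problem on half of all tables. Li, Reichman, Williams and Wu~\cite{LRWW}
recently applied it to depth two sigmoidal circuits. We combine Koiran's idea
with a single step of the chaining argument for VC classes, in the form due to
Dudley~\cite{Dudley}. Both ideas are old. Our contribution is to show that
together they give the average-case theorem of~\cite{MB} in about a page. Our
second proof keeps the observation of~\cite{MB} that each bottom gate changes
only a few times along a common ordering of the hypercube. It then replaces
sign-rank by the number of distinct rows, a measure familiar from Nechiporuk's
method~\cite{Nechiporuk} and from one-way communication complexity.

We follow the terminology of~\cite{MB}. An \emph{LTF-of-(ReLU)$^{d-1}$} circuit
has $d-1$ successive layers of ReLU gates followed by one LTF gate, and only
its bottom layer reads the input. Its \emph{depth} is $d$ and its \emph{size}
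is its number of gates. The case $d=2$ is called \emph{LTF-of-ReLU}. Bits are
written as $\pm1$. Passing from $\{0,1\}$ to $\pm1$ is an affine substitution,
so it does not affect the size of a circuit with unrestricted weights. We write
$\log$ for the binary logarithm and $\ln$ for the natural one.

\section{Statement and discussion of results}

\paragraph{Unrestricted weights.}
The first hard function, due to Andreev~\cite{Andreev}, uses one half of its
input to look up a bit in the other half.

\begin{definition}[Andreev's function]
Let $k=\lfloor\log(n/2)\rfloor$ and $N=2^k$, so that $n/4<N\le n/2$. The input
consists of a table $\x$ of $\lfloor n/2\rfloor$ bits and a
$k\times\lfloor n/(2k)\rfloor$ matrix $a$ of bits. The parities of the $k$ rows
of $a$ encode in binary an address $\addr(a)\in\{1,\dots,N\}$, and
\[
A_n(\x,a)=x_{\addr(a)}.
\]
Any of the $n$ input bits left over by the rounding are treated as further
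entries of $\x$ that are never addressed.
\end{definition}

The only property of $\addr$ that we use is that it is uniformly distributed
when $a$ is.

\begin{theorem}\label{thm:andreev}
Let $n\ge150$, and let $\epsilon>0$ satisfy $\epsilon^2n\ge\ln n$. If an
LTF-of-ReLU circuit of size $s$, with arbitrary real weights, agrees with $A_n$
on at least a $\frac12+\epsilon$ fraction of the inputs, then
\[
s\ \ge\ \frac{\epsilon^2n}{64\ln(\epsilon^2n)}.
\]
This holds even if the output gate may also read the input directly.
\end{theorem}

\begin{corollary}[Theorem 2.4 of~\cite{MB}]\label{cor:andreev}
Let $\delta\in(0,\frac12)$, let $n$ be sufficiently large in terms of $\delta$,
and let $\epsilon>\sqrt{2\log^{2/(2-\delta)}(n)/n}$. Then an LTF-of-ReLU
circuit needs at least $\epsilon^{2(1-\delta)}n^{1-\delta}$ gates to agree with
$A_n$ on at least a $\frac12+\epsilon$ fraction of the inputs.
\end{corollary}

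Indeed, the hypothesis gives $\epsilon^2n\ge\ln n$, and so
$64\ln(\epsilon^2n)\le(\epsilon^2n)^\delta$ once $n$ is large in terms of
$\delta$. We note that the calculation in~\cite[Section~3]{MB} assumes
$\epsilon^2n>2\log^{2+\theta}(n/2)$ with $\theta>0$, which is narrower than the
range stated there. Corollary~\ref{cor:andreev} covers the stated range.
Appendix~\ref{app:depth} extends Theorem~\ref{thm:andreev} to larger depths.

\paragraph{Restricted bottom weights.}
Now the input is a pair $(\x,\y)\in\{-1,1\}^m\times\{-1,1\}^m$. We write the
argument of the $j$-th bottom gate as
$\langle\uu_j,\x\rangle+\langle\vv_j,\y\rangle+b_j$.

\begin{definition}[Weight restriction]\label{def:ordered}
The bottom layer is \emph{$W$-ordered} if every $\uu_j$ has integer entries of
magnitude at most $W$, and there is a single listing $\x^1,\dots,\x^{2^m}$ of
$\{-1,1\}^m$ such that
\[
\langle\uu_j,\x^1\rangle\le\langle\uu_j,\x^2\rangle\le\dots\le
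\langle\uu_j,\x^{2^m}\rangle\qquad\text{for every }j.
\]
\end{definition}

The restriction in~\cite[Definition~2]{MB} implies this one, whether its common
ordering is imposed on each half of the weight vectors or on the whole vectors
$(\uu_j,\vv_j)$. In the latter case, restrict the ordering of $\{-1,1\}^{2m}$
to the points with one fixed $\y$.

\begin{definition}[The Chattopadhyay--Mande function~\cite{CM}]
Let $m=p\ell$, and split $\x$ and $\y$ into blocks $\x_1,\dots,\x_p$ and
$\y_1,\dots,\y_p$ of $\ell\ge1$ bits. Let $z_i\in\{-1,1\}$ be the OR of the
bitwise XOR of $\x_i$ and $\y_i$. Thus $z_i$ takes one value when $\x_i=\y_i$
and the other value when $\x_i\ne\y_i$. Define
\[
g(\x,\y)=(-1)^{\max\{i\,:\,z_i=1\}},\qquad\text{with }\max\emptyset=0.
\]
Equivalently, $g=-1$ exactly when $\sum_i(-1)^{i+1}2^i(1+z_i)\ge\frac12$.
\end{definition}

The function called the Arkadev--Nikhil function in~\cite{MB} is the case
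$\ell=p^{1/3}-\log p$.

\begin{theorem}\label{thm:deep}
Suppose that a circuit computes $g$ and reads its input only through a
$W$-ordered bottom layer of $w$ gates. Then
\[
w\ \ge\ \frac{2^m-1}{mW}.
\]
Each bottom gate may apply any function to its argument, and the rest of the
circuit is arbitrary.
\end{theorem}

\begin{corollary}[Theorem 2.5 of~\cite{MB}]
Let $m,d\ge2$. An LTF-of-(ReLU)$^{d-1}$ circuit with a $W$-ordered bottom layer
needs at least
\[
(d-1)\left(\frac{2^{m^{1/8}}}{mW}\right)^{1/(d-1)}
\]
gates to compute $g$. The same is true if all the gates are LTF gates.
\end{corollary}

Indeed, every layer contains a gate, so the size is at least $w+(d-2)$. The
AM--GM inequality for the $d-1$ numbers $w,1,\dots,1$ shows that this is at
least $(d-1)w^{1/(d-1)}$. Now apply Theorem~\ref{thm:deep} and
$2^m-1\ge2^{m^{1/8}}$.

\section{The Andreev lower bound by varying the biases (Proof of
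Theorem~\ref{thm:andreev})}\label{sec:andreev}

The table $\x$ affects each gate only by shifting its bias. As $\x$ varies, the
answers of a small circuit at the $N$ addresses therefore range over a small
set of vectors. A random table correlates poorly with every vector in a small
set. This already gives $s=\Omega(\epsilon^2n/\ln n)$. To replace $\ln n$ by
$\ln(\epsilon^2n)$, we group the vectors by their values on a short list of
addresses.

\paragraph{Two textbook facts.}
The first is the usual count of the cells of a hyperplane arrangement, and the
second is often called Massart's lemma~\cite{Massart}. We include their proofs.

\begin{claim}\label{claim:cells}
If $f_1,\dots,f_r$ are affine functions on $\R^q$, then
$(\sgn f_1,\dots,\sgn f_r)$ takes at most $(r+1)^q$ values.
\end{claim}

\begin{proof}
This is clear if $r=0$ or $q=0$. Otherwise, by induction, the signs of
$f_1,\dots,f_{r-1}$ partition $\R^q$ into at most $r^q$ convex sets. A constant
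$f_r$ splits none of them. A nonconstant $f_r$ can split only those that meet
the hyperplane $f_r=0$, and by induction there are at most $r^{q-1}$ of these.
Finally, $r^q+r^{q-1}\le(r+1)^q$.
\end{proof}

\begin{claim}\label{claim:max}
Let $V\subset\R^N$ be finite and nonempty, with $\|\vv\|_2^2\le R$ for all
$\vv\in V$. For uniform $\x\in\{-1,1\}^N$ we have
$\E\max_{\vv\in V}\langle\x,\vv\rangle\le\sqrt{2R\ln|V|}$.
\end{claim}

\begin{proof}
Call the expectation $M$. For $\lambda>0$, Jensen's inequality and
$\cosh z\le e^{z^2/2}$ give
$e^{\lambda M}\le\sum_{\vv\in V}\prod_i\cosh(\lambda v_i)\le
|V|e^{\lambda^2R/2}$. So $M\le(\ln|V|)/\lambda+\lambda R/2$. Take the infimum
over $\lambda$.
\end{proof}

\paragraph{A small circuit has few answer vectors.}
Fix an LTF-of-ReLU circuit $C$ of size $s$.

\begin{lemma}\label{lem:count}
For any matrices $a^1,\dots,a^r$, not necessarily distinct, the vector
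$(C(\x,a^1),\dots,C(\x,a^r))$ takes at most $(r+1)^{2s}$ values as $\x$ varies.
\end{lemma}

\begin{proof}
Separate the contributions of $\x$ and $a$ to each gate, and write
\[
C(\x,a)=\sgn\Big(t_0+b_0(a)+\sum_{j=1}^{s-1}c_j\max\{0,\,t_j+b_j(a)\}\Big),
\qquad t_j=\langle\w_j,\x\rangle.
\]
We can only gain vectors by letting $t=(t_0,\dots,t_{s-1})$ range over all of
$\R^s$. For each $j\ge1$, the numbers $-b_j(a^1),\dots,-b_j(a^r)$ cut the
$t_j$-axis into at most $r+1$ intervals. This cuts $\R^s$ into at most
$(r+1)^{s-1}$ boxes. On each box, and for each $a^i$, the argument of $\sgn$ is
affine in $t$. By Claim~\ref{claim:cells}, each box contributes at most
$(r+1)^s$ vectors.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:andreev}]
Put $\tau=\epsilon^2n$ and $L=\ln n$, so that $\tau\ge L\ge5$.

\medskip\noindent\emph{One matrix per address.}
The hypothesis says that $\E_{\x,a}[x_{\addr(a)}C(\x,a)]\ge2\epsilon$. Among
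the matrices $a$ with address $i$, let $a^i$ maximize $\E_\x[x_iC(\x,a)]$. Let
$H\subseteq\{-1,1\}^N$ be the set of all vectors
$(C(\x,a^1),\dots,C(\x,a^N))$. Since the address is uniform,
\begin{equation}\label{eq:corr}
2\epsilon N\ \le\ \E_\x\sum_{i=1}^Nx_i\,C(\x,a^i)\ \le\
\E_\x\max_{\h\in H}\sum_{i=1}^Nx_ih_i .
\end{equation}
By Lemma~\ref{lem:count}, $|H|\le(N+1)^{2s}\le e^{2sL}$.

\medskip\noindent\emph{Grouping the vectors.}
Draw $r=\lceil4sL^2\rceil$ coordinates independently and uniformly. Two vectors
that differ in more than $N/L$ places agree on all these coordinates with
probability at most $(1-1/L)^r\le e^{-4sL}\le|H|^{-2}$. There are fewer than
$|H|^2$ such pairs in $H$. Hence we can fix $r$ coordinates such that any two
members of $H$ that agree on them differ in at most $N/L$ places.

Group the members of $H$ by their values on these coordinates, choose one
representative from each group, and let $\h'$ be the representative of $\h$. By
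Lemma~\ref{lem:count} there are at most $(r+1)^{2s}$ representatives, each of
squared length $N$. There are at most $|H|\le e^{2sL}$ differences $\h-\h'$,
each of squared length at most $4N/L$.

\medskip\noindent\emph{The estimate.}
Substitute $\h=\h'+(\h-\h')$ in~\eqref{eq:corr} and apply Claim~\ref{claim:max}
to each of the two terms:
\[
2\epsilon N\ \le\ \sqrt{2N\cdot2s\ln(r+1)}+\sqrt{2\cdot\frac{4N}{L}\cdot2sL}
\ =\ 2\sqrt{sN}\,\Big(\sqrt{\ln(r+1)}+2\Big).
\]
If $s\ge\tau$ there is nothing to prove. Otherwise
$r+1\le4\tau^3+2\le\tau^4$, and since $n<4N$,
\[
\tau\ \le\ 4\epsilon^2N\ \le\ 4s\big(2\sqrt{\ln\tau}+2\big)^2\ \le\
64\,s\ln\tau.\qedhere
\]
\end{proof}

\section{The lower bound for an ordered bottom layer by counting rows (Proof of
Theorem~\ref{thm:deep})}

All that we need to know about $g$ is that the rows of its matrix are distinct.

\begin{lemma}\label{lem:rows}
For any $\x\ne\x'$ there is a $\y$ with $g(\x,\y)\ne g(\x',\y)$.
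\end{lemma}

We first deduce the theorem. Put $\uu=\uu_1+\dots+\uu_w$, and let $\x,\x'$ be
consecutive points in the listing of Definition~\ref{def:ordered}. Each
$\langle\uu_j,\x'-\x\rangle$ is a nonnegative even integer. If all of them were
zero, the bottom layer would give the same outputs on $(\x,\y)$ and $(\x',\y)$
for every $\y$, contrary to Lemma~\ref{lem:rows}. So $\langle\uu,\x\rangle$
grows by at least $2$ at each of the $2^m-1$ steps of the listing. It always
lies in $[-wmW,\,wmW]$. Hence $2^m-1\le wmW$, which is
Theorem~\ref{thm:deep}.

\begin{proof}[Proof of Lemma~\ref{lem:rows}]
Write $z_j$ and $z'_j$ for the values of the $j$-th OR on $(\x,\y)$ and
$(\x',\y)$. Let $i$ be the last block in which $\x$ and $\x'$ differ. Taking
$\y_i$ to be one of $\x_i,\x'_i$ makes $z_i\ne z'_i$, and by symmetry we may
assume that $z_i=1$ and $z'_i=-1$. For $j>i$ we have $\x_j=\x'_j$, so we can
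choose $\y_j$ with $z_j=z'_j=-1$. For $j<i$ choose $\y_j$ with $z'_j=1$. Then
$g(\x,\y)=(-1)^i$ and $g(\x',\y)=(-1)^{i-1}$.
\end{proof}

The same argument works if $\uu$ is the sum of a subfamily of the $\uu_j$ that
forms a basis of their span. Such a subfamily has at most $m$ members, so
$2^m-1\le m^2W$. Thus for $W<(2^m-1)/m^2$, no circuit of this kind computes
$g$, whatever its size.

\appendix

\section{The Andreev lower bound at any depth}\label{app:depth}

This extension is not needed for the theorems of~\cite{MB}. It uses the
layer-by-layer count of Bartlett, Maiorov and Meir~\cite{BMM}, with only the
biases varying.

\begin{prop}
Let $n$ and $\epsilon$ be as in Theorem~\ref{thm:andreev}. If an
LTF-of-(ReLU)$^{d-1}$ circuit of size $s$ agrees with $A_n$ on at least a
$\frac12+\epsilon$ fraction of the inputs, then
$sd\ge\epsilon^2n/(64\ln(\epsilon^2n))$.
\end{prop}

\begin{proof}
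Section~\ref{sec:andreev} uses the structure of the circuit only through
Lemma~\ref{lem:count}, so it suffices to prove that lemma with $sd$ in place of
$s$. For $r<s$ the trivial bound $2^r$ is enough. Let $r\ge s$, and again
replace the contributions of $\x$ to the gates by a free vector $t\in\R^s$.

We refine a partition of $\R^s$ once per layer, starting from the single part
$\R^s$. Suppose that on each part the arguments of the gates in the current
layer, at $a^1,\dots,a^r$, are affine in $t$. This is true of the bottom layer.
There are at most $sr$ such arguments. By Claim~\ref{claim:cells}, their signs
split each part into at most $(sr+1)^s\le(r+1)^{2s}$ new parts. On each new
part the outputs of this layer are affine in $t$, and hence so are the
arguments of the next layer. After $d$ refinements there are at most
$(r+1)^{2sd}$ parts, and the $r$ outputs of the circuit are constant on each.
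\end{proof}

\end{document}
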